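# A short proof of the uniform minimax rate at a latent cutoff under Gaussian measurement error

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper [S] determines the minimax absolute risk and the minimax expected length of honest 90% intervals for a sharp regression discontinuity effect, when assignment is recorded and the score carries independent Gaussian error of known scale $\sigma\in[0,1]$. The model has binary outcomes and a latent score on $[-1,1]$. The continuous score density and the conditional means lie between $1/4$ and $3/4$, and the means have Hölder seminorm at most two for a known exponent $\beta\in(0,1]$. This paper gives a short, self-contained proof of that theorem in full, for the same estimator and interval, every $n\ge2$ and every $\sigma\in[0,1]$. The upper bound comes from one Cauchy estimate. The lower bound comes from an alternating sum of triangles whose widths are proportional to the perfect squares, and from one Taylor remainder. The constants in the risk and length comparisons are explicit and do not depend on $\beta$.

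## 1 Introduction

In a sharp regression discontinuity design, treatment is decided by the sign of a score. Suppose the researcher sees the treatment, a binary outcome, and the score plus Gaussian noise of known standard deviation $\sigma$. Estimating the effect at the cutoff then requires deconvolution at an endpoint in each treatment arm.

The main theorem of the source paper [S, Theorem 2] solves this problem on the bounded-support Hölder class recalled in Section 3. Minimax risk and minimax honest length both have order $h_\star^\beta$, where $h_\star$ is the root of a scalar equation, uniformly over $n\ge2$ and $\sigma\in[0,1]$. An explicit polynomial estimator and interval attain this order. The proof in [S] rests on ten lemmas and four other theorems.

This paper proves the same statement more simply. There are three changes.

First, a single pointwise bound controls the estimation kernel and all its derivatives. It follows from Cauchy's inequality on a disc, and it gives both the bias and the variance. It replaces an analysis of powers of the differentiation matrix in the Legendre basis.

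Second, the alternative in the lower bound is piecewise linear:
$$
v(x)=\sum_{k=1}^{m}(-1)^{k-1}a_k\Big(1-\frac{x}{k^2h}\Big)_+\quad(x\ge0),\qquad a_k=2\binom{2m}{m+k}\Big/\binom{2m}{m}.
$$
Its low moments vanish by a finite-difference identity, and its slope is $O(1/h)$ because $\sum k^{-2}$ converges. The case $m=1$ handles small noise, so one family serves every regime. Its chi-squared divergence is bounded by one explicit term, with no series to sum.

Third, the three branches of the rate equation become one identity in two coordinates. Explicit tuning choices then give both bounds, with no need to compare the noise cost at different resolutions.

No result of [S] is assumed. Section 2 discusses earlier work, Sections 3–5 state the model and the results, and Section 6 compares the two proofs. The appendices contain the complete argument.

## 2 Related work

### 2.1 The source theorem and its setting

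The model, the procedure and the statement of Theorem 2 are due to [S]. I know of no other proof of that theorem. Several elementary steps below follow [S] and are proved again: the lower bound on the kernel normalizer, the Gaussian moment identities, the ratio argument, the bound on a cubed exponential series, the two-point reduction, and the algebra of the branches.

Pei and Shen [2017] prove identification in this design. Fan and Truong [1993] study regression with a mismeasured covariate, and Meister [2007] shows that compact support improves deconvolution rates. Intervals that allow for worst-case bias are developed by Armstrong and Kolesár [2018].

### 2.2 Moment cancellation at the squares

Cancelling moments by combining dilates of one kernel is Richardson extrapolation, or the generalized jackknife [Schucany and Sommers, 1977]. Mynbaev and Martins-Filho [2010] do this with alternating binomial weights and equally spaced dilations.

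I take the idea of placing such weights at the perfect squares from the dual polynomial for the OR function of Špalek [2008], who credits ideas of Buhrman and Szegedy. Bun and Thaler [2013] connect these constructions with Markov–Bernstein inequalities. Here the weights are applied to the triangle that [S] uses for its direct-regime lower bound.

### 2.3 Polynomial growth and two-point bounds

Combining Bernstein's growth estimate on ellipses with Cauchy's inequality is a classical route to Markov-type inequalities; see, for example, Pawłucki and Pleśniak [1986]. Lemma 2 applies it to the kernel of [S] while keeping the decay away from the endpoint.

The two-point method is Le Cam's [Tsybakov, 2009, Chapter 2]; for interval length see Low [1997]. Gaussian mixtures with matching moments are usually compared through a series in the moment differences [Wu and Yang, 2020], as in [S]. Lemma 4 instead uses Taylor's remainder and the Cauchy–Schwarz step that proves the data-processing inequality for chi-squared divergence. An $L^1$ use of the same remainder appears in Tuan and Hiep [2026, Theorem 3.1(b)].

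Polyanskiy and Wu [2019] show by duality that two-point bounds are tight for affine functionals under convexity conditions. That principle does not by itself evaluate the rate or analyze the estimator considered here. Lee and Kennedy [2026] obtain three regimes for binomial mixtures at an interior point, using Legendre perturbations.

## 3 Model and decision criteria

Throughout, $\beta\in(0,1]$, $\sigma\in[0,1]$ and the integer $n\ge2$ are known. Write $x_+=\max\{x,0\}$ and $0^0=1$. The symbol $\asymp$ denotes two-sided comparison by absolute positive constants, unless a dependence is stated.

### 3.1 The latent law and the observations

Let $P$ be the law of $(X,Y^0,Y^1,\varepsilon)$ on $[-1,1]\times\{0,1\}^2\times\mathbb R$.

**Assumption 1** (Measurement error). The error $\varepsilon$ is $N(0,1)$ and independent of $(X,Y^0,Y^1)$.

**Assumption 2** (Score density). The score $X$ has a continuous density $f:[-1,1]\to[1/4,3/4]$.

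**Assumption 3** (Conditional means). For $d\in\{0,1\}$, the mean $\mathbb E[Y^d\mid X=x]$ has a version $\mu_d:[-1,1]\to[1/4,3/4]$ with $|\mu_d(x)-\mu_d(x')|\le2|x-x'|^\beta$ for all $x,x'$.

**Definition 1** (Benchmark experiment). The class $\mathcal M_\beta(\sigma)$ consists of the laws satisfying Assumptions 1–3. The target is $\theta(P)=\mu_1(0)-\mu_0(0)$. The data are $n$ independent copies of
$$
W=X+\sigma\varepsilon,\qquad D=\mathbf 1\{X\ge0\},\qquad Y=Y^D,
$$
together with an independent uniform seed. The law of one triple $(W,D,Y)$ is $P_{\rm obs}$. Probability and expectation for the data are $\mathbb P_{P,n}$ and $\mathbb E_{P,n}$.

### 3.2 Risk and honest length

**Definition 2** (Minimax criteria). The honest class $\mathcal I_{\beta,n,\sigma}$ consists of the measurable maps $I$ from the data to nonempty closed subintervals of $[-1,1]$ such that $\mathbb P_{P,n}\{\theta(P)\in I\}\ge0.9$ for every $P\in\mathcal M_\beta(\sigma)$. Set
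$$
R_\beta(n,\sigma)=\inf_{T}\sup_P\mathbb E_{P,n}|T-\theta(P)|,\qquad
\mathcal L_\beta(n,\sigma)=\inf_{I\in\mathcal I_{\beta,n,\sigma}}\sup_P\mathbb E_{P,n}\operatorname{length}(I).
$$
Here $T$ ranges over all measurable real functions of the data, seed included. Suprema over $P$ always range over $\mathcal M_\beta(\sigma)$.

## 4 The estimator and its finite-sample guarantee

The procedure is that of [S], with the same numerical constants.

**Definition 3** (Kernel and Gaussian correction). Let $T_L$ be the Chebyshev polynomial, so that $T_L(\cos\omega)=\cos L\omega$. For $L\ge1$, define the polynomials
$$
F_L(x)=\frac{1-T_L(1-2x)}{2x},\qquad K_L=\frac{F_L^3}{\int_0^1F_L^3},\qquad Q_{L,\sigma}=\sum_{k\ge0}\frac{(-\sigma^2/2)^k}{k!}K_L^{(2k)}.
$$
The degree of $K_L$ is $m_L=3(L-1)$. Put
$$
M_{L,\beta}=\int_0^1x^\beta K_L(x)\,dx,\qquad V_L(\sigma)=\frac34\sum_{j=0}^{m_L}\frac{\sigma^{2j}}{j!}\int_0^1K_L^{(j)}(x)^2\,dx.
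$$

**Algorithm 1** (Candidates and selection).

1. For $L\ge1$, $d\in\{0,1\}$ and $s_d=2d-1$, compute
$$
\hat A_d=\frac1n\sum_{i=1}^n\mathbf 1\{D_i=d\}Y_iQ_{L,\sigma}(s_dW_i),\qquad \hat B_d=\frac1n\sum_{i=1}^n\mathbf 1\{D_i=d\}Q_{L,\sigma}(s_dW_i).
$$
Let $\hat\mu_{d,L}$ be the projection of $\hat A_d/\max\{\hat B_d,1/8\}$ onto $[1/4,3/4]$.

2. For $L\ge1$, set
$$
\hat\theta_L=\hat\mu_{1,L}-\hat\mu_{0,L},\qquad \rho_L=12M_{L,\beta}+28\sqrt{40V_L(\sigma)/n}.
$$
Set $\hat\theta_0=0$ and $\rho_0=1/2$. For every $L\ge0$, let $I_L=[\hat\theta_L-\rho_L,\hat\theta_L+\rho_L]\cap[-1,1]$.

3. Let $L_\star$ be the smallest minimizer of $\rho_L$ over $0\le L\le L_{\max}=\lceil n^{1/(4\beta+2)}\rceil$. Output $\tilde\theta=\hat\theta_{L_\star}$, $\tilde I=I_{L_\star}$ and $E_\beta(n,\sigma)=\rho_{L_\star}$.

**Theorem 1** (Finite-sample guarantee). For every $L\ge0$ and $P\in\mathcal M_\beta(\sigma)$,
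$$
\mathbb E_{P,n}|\hat\theta_L-\theta(P)|\le\rho_L,\qquad \mathbb P_{P,n}\{\theta(P)\in I_L\}\ge\tfrac{39}{40},\qquad \operatorname{length}(I_L)\le2\rho_L,
$$
and $I_L\in\mathcal I_{\beta,n,\sigma}$.

The index $L_\star$ does not depend on the data, so Theorem 1 applies to the selected procedure.

## 5 The minimax rate at every noise scale

**Definition 4** (Resolution and rate). Put $\nu=2\beta+1$ and $h_0=n^{-1/\nu}$. For $0<h\le1$, let
$$
\Psi(h,\sigma)=\begin{cases}0,&\sigma\le h,\\ (\sigma/h)^{2/3}-1,&\sigma^4\le h<\sigma,\\ h^{-1/2}\{1+\log(\sigma^2/\sqrt h)\}-1,&h<\sigma^4.\end{cases}
$$
The resolution $h_\star$ is the root in $[h_0,1]$ of
$$
\log n+\nu\log h=\Psi(h,\sigma),\tag{1}
$$
and the rate is $r=r_\beta(n,\sigma)=h_\star^\beta$.

**Theorem 2** (Uniform frontier; [S, Theorem 2], with explicit constants). Let $\beta\in(0,1]$, $n\ge2$ and $\sigma\in[0,1]$. Equation (1) has a unique root in $[h_0,1]$. The interval $\tilde I$ belongs to $\mathcal I_{\beta,n,\sigma}$, and with $c=1/540$ and $C=10^9$,
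$$
\begin{aligned}
cr&\le R_\beta(n,\sigma)\le\sup_P\mathbb E_{P,n}|\tilde\theta-\theta(P)|\le E_\beta(n,\sigma)\le Cr,\\
cr&\le\mathcal L_\beta(n,\sigma)\le\sup_P\mathbb E_{P,n}\operatorname{length}(\tilde I)\le2E_\beta(n,\sigma)\le Cr.
\end{aligned}\tag{2}
$$
The resolution has the following forms.

- **(Direct branch.)** If $\sigma\le h_0$, then $h_\star=h_0$. Otherwise $h_0<h_\star<\sigma$.

- **(Intermediate branch.)** Let $\sigma>h_0$. Then $h_\star\ge\sigma^4$ exactly when $\log(n\sigma^{4\nu})\le\sigma^{-2}-1$. In that case
$$
z+\tfrac{3\nu}2\log z=1+\log(n\sigma^\nu)\tag{3}
$$
has a unique solution $z\in(1,\sigma^{-2}]$, and
$$
h_\star=\sigma z^{-3/2}\asymp\frac{\sigma}{[1+\log(n\sigma^\nu)]^{3/2}}.
$$

- **(Compact branch.)** If $\sigma>h_0$ and $\log(n\sigma^{4\nu})>\sigma^{-2}-1$, then
$$
2\nu\log\tau+\tau\{1+\log(\sigma^2\tau)\}=1+\log n\tag{4}
$$
has a unique solution $\tau>\sigma^{-2}$, and
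$$
h_\star=\tau^{-2},\qquad \tau\asymp\frac{\log(en)}{\log(e+\sigma^2\log(en))},\qquad r\asymp\left\{\frac{\log(e+\sigma^2\log(en))}{\log(en)}\right\}^{2\beta}.
$$

- **(Interfaces.)** If $\sigma>0$ and $\log(n\sigma^{4\nu})=\sigma^{-2}-1$, then $z=\tau=\sigma^{-2}$ solve (3) and (4), and both formulas give $h_\star=\sigma^4$. If $\sigma=h_0$, then $z=1$ solves (3), and both adjacent formulas give $h_\star=\sigma=h_0$.

- **(Shrinking noise.)** For fixed $0<a<1/\nu$, $r_\beta(n,n^{-a})\asymp n^{-a\beta}(\log n)^{-3\beta/2}$ as $n\to\infty$, with constants depending on $a$ and $\beta$. For $a\ge1/\nu$, the scale $\sigma=n^{-a}$ is in the direct branch for every $n\ge2$. For $\beta=1$, the scale $\sigma=n^{-1/6}$ is in the intermediate branch for every $n\ge2$, and $r=h_\star\asymp n^{-1/6}[1+\frac12\log n]^{-3/2}$.

- **(Fixed noise.)** For fixed $\sigma\in(0,1]$, $r\asymp\{\log\log(en)/\log(en)\}^{2\beta}$ as $n\to\infty$, with constants allowed to depend on $\sigma$.

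## 6 Interpretation and scope

### 6.1 Why the two bounds meet

Both bounds are governed by the numbers
$$
\frac1h\cdot\frac{(\sigma/h)^{2j}}{(j!)^3},\qquad 0\le j\lesssim h^{-1/2}.
$$
Up to factors exponential in $j$, the $j$th number bounds the $j$th term of the variance at resolution $h$ (Lemma 2). Its reciprocal bounds the divergence, per unit squared amplitude, of a perturbation with $j$ vanishing moments (Lemma 4). Changing $h$ by a constant factor absorbs the exponential factors.

The three regimes correspond to the position of the largest number: at $j=0$, near $(\sigma/h)^{2/3}$, or at the end of the permitted range. The coordinate $t$ of Lemma 5 records this position.

### 6.2 Comparison with the source proof

The proof in [S] is written in great detail, so page counts would overstate the difference. The table compares ingredients.

| Task | In [S] | Here |
|---|---|---|
| Bias and derivative bounds | Kernel estimates, Legendre theory and powers of a differentiation matrix (Lemmas 1, 2, 4; Theorem 4) | One Cauchy estimate (Lemma 2) |
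| Alternatives | A tapered Legendre block, and a separate direct-regime argument (Lemma 5; Theorem 5) | One sum of triangles (Lemma 3) |
| Divergence | A lower bound on the mixture density, a moment series and a factorial tail bound (Lemmas 6, 10) | One Taylor remainder (Lemma 4) |
| Matching the rate | Scaling inequalities and two envelopes, each proved by cases (Lemmas 8–10) | Relations read from a table (Lemma 5) |

### 6.3 Limitations

The assumptions are exactly those of [S]. In particular, the support, the noise scale and the exponent are known. The constants have not been optimized, and $C$ is far too large to describe practical interval lengths. The source reports a Lean verification; the present proof has not been machine-checked.

# Appendices

## A Polynomial estimates

### A.1 Gaussian moments

Let $H_j$ be the probabilists' Hermite polynomials and, for $\sigma>0$, let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. We use their explicit formula, their orthogonality and Rodrigues' formula [DLMF, §§18.3 and 18.5]:
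$$
H_j(s)=\sum_{k\ge0}\frac{(-1/2)^k}{k!}\,\partial_s^{2k}s^j,\qquad \mathbb E[H_j(\varepsilon)H_k(\varepsilon)]=j!\,\mathbf 1\{j=k\},\tag{5}
$$
$$
\partial_x^j\phi_\sigma(w-x)=\sigma^{-j}H_j\Big(\frac{w-x}\sigma\Big)\phi_\sigma(w-x).\tag{6}
$$

**Lemma 1** (Moments of the corrected kernel). For $L\ge1$ and $x\in\mathbb R$,
$$
\mathbb E\,Q_{L,\sigma}(x+\sigma\varepsilon)=K_L(x),\qquad \mathbb E\,Q_{L,\sigma}(x+\sigma\varepsilon)^2=\sum_{j=0}^{m_L}\frac{\sigma^{2j}}{j!}K_L^{(j)}(x)^2.
$$

*Proof of Lemma 1.* Apply the differential operator in (5) to the Taylor expansion $K_L(x+\sigma s)=\sum_j\sigma^jK_L^{(j)}(x)s^j/j!$. This gives
$$
Q_{L,\sigma}(x+\sigma s)=\sum_{j=0}^{m_L}\frac{\sigma^jK_L^{(j)}(x)}{j!}H_j(s).
$$
Both identities follow from orthogonality and $H_0=1$. ∎

### A.2 One bound for all derivatives

**Lemma 2** (Kernel bound). Let $L\ge1$ and $h=L^{-2}$. Then $K_L$ is a probability density on $[0,1]$, and for every integer $j\ge0$,
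$$
|K_L^{(j)}(x)|\le\frac{128\,e^{9j}}{j!\,h^j}\cdot\frac{h^2}{(h+x)^3},\qquad 0\le x\le1.\tag{7}
$$
Consequently,
$$
M_{L,\beta}\le128h^\beta,\qquad V_L(\sigma)\le\frac{2500}h\sum_{j=0}^{m_L}\frac{(e^9\sigma/h)^{2j}}{(j!)^3}.\tag{8}
$$

*Proof of Lemma 2.*

1. **Normalization.** Every complex $\zeta$ can be written as $\sin^2\omega$ with $\omega$ complex. Then $1-2\zeta=\cos2\omega$, so
$$
\zeta F_L(\zeta)=\sin^2L\omega,\qquad F_L(\zeta)=\Big(\frac{\sin L\omega}{\sin\omega}\Big)^2=\Big(\sum_{k=0}^{L-1}e^{\mathrm i(L-1-2k)\omega}\Big)^2,\tag{9}
$$
with the quotient extended by continuity. Real $\omega$ give $F_L\ge0$ on $[0,1]$.

   For $0<x\le h$, take $\omega=\arcsin\sqrt x$. The inequality $\sin s\ge2s/\pi$ on $[0,\pi/2]$ gives first $L\omega\le\pi/2$, and then $\sin L\omega\ge(2/\pi)L\sin\omega$. Thus $F_L\ge4/(\pi^2h)$ on $[0,h]$, and $\int_0^1F_L^3\ge1/(16h^2)$.

2. **A bound on a disc.** Let $x\in[0,1]$ and $|\zeta-x|\le j^2h$. Then
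$$
1+2\sinh^2(\operatorname{Im}\omega)=|\sin\omega|^2+|\cos\omega|^2=|\zeta|+|1-\zeta|\le1+2j^2h,
$$
so $L|\operatorname{Im}\omega|\le j$. By (9), both $|\zeta F_L(\zeta)|$ and $h|F_L(\zeta)|$ are at most $e^{2j}$. Since $x\le|\zeta|+j^2h$,
$$
(h+x)|F_L(\zeta)|\le(2+j^2)e^{2j}\le2e^{3j}.
$$
With Step 1, this gives $|K_L(\zeta)|\le128e^{9j}h^2/(h+x)^3$ on the disc.

3. **Cauchy's inequality.** For $j=0$, the last bound is (7). For $j\ge1$, Cauchy's inequality multiplies it by $j!/(j^2h)^j$. This factor is at most $1/(j!\,h^j)$ because $j!\le j^j$, which proves (7).

   To obtain (8), integrate (7) and its square, substitute $x=hs$, and use
$$
\int_0^\infty\frac{s^\beta\,ds}{(1+s)^3}\le\int_0^\infty\frac{ds}{(1+s)^2}=1,\qquad \frac34\cdot128^2\int_0^\infty\frac{ds}{(1+s)^6}<2500.\qquad∎
$$

## B Alternatives for the lower bound

### B.1 Triangles with square widths

**Definition 5** (Profile and alternatives). Let $j\ge0$ be an integer and $0<b\le1$. Put $m=j+1$, $h=b/m^2$ and $\Delta=h^\beta/4$. On $[-1,1]$, define
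$$
v(x)=\sum_{k=1}^m(-1)^{k-1}a_k\Big(1-\frac{x_+}{k^2h}\Big)_+,\qquad a_k=2\binom{2m}{m+k}\Big/\binom{2m}m.
$$
Under both $P_0$ and $P_1$, the score is uniform on $[-1,1]$, Assumption 1 holds, and $Y^0,Y^1$ are conditionally independent given $X$, with $\mu_0=1/2$. Under $P_0$, $\mu_1=1/2$. Under $P_1$, $\mu_1=1/2+\Delta v$.

**Lemma 3** (Cancellation and membership). The profile satisfies $v(0)=1$ and $|v|\le1$. It vanishes on $[b,1]$ and is orthogonal on $[0,b]$ to all polynomials of degree less than $j$. Both laws belong to $\mathcal M_\beta(\sigma)$, with $\theta(P_0)=0$ and $\theta(P_1)=\Delta$.

*Proof of Lemma 3.*

1. **Moments.** Every triangle vanishes for $x\ge m^2h=b$. A difference of order $2m$ annihilates polynomials of degree less than $2m$. Hence $\sum_{k=-m}^m(-1)^k\binom{2m}{m+k}k^{2p}=0$ for $0\le p\le j$. Pairing $k$ with $-k$ gives
$$
\sum_{k=1}^m(-1)^{k-1}a_kk^{2p}=\mathbf 1\{p=0\},\qquad 0\le p\le j.
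$$
The case $p=0$ says that $v(0)=1$. For $1\le p\le j$,
$$
\int_0^bx^{p-1}v(x)\,dx=\sum_{k=1}^m(-1)^{k-1}a_k\frac{(k^2h)^p}{p(p+1)}=0.
$$

2. **Size and smoothness.** We have $2\ge a_1\ge\dots\ge a_m>0$. Therefore
$$
1-v(x)=\sum_{k=1}^m(-1)^{k-1}a_k\min\Big\{1,\frac{x_+}{k^2h}\Big\}
$$
is an alternating sum whose terms have nonincreasing size. It lies in $[0,2]$, so $|v|\le1$. The Lipschitz constant of $v$ is at most $\sum_k2/(k^2h)\le4/h$. Thus
$$
|v(x)-v(x')|\le4\min\{1,|x-x'|/h\}\le4h^{-\beta}|x-x'|^\beta.
$$
Since $h\le1$, the mean $1/2+\Delta v$ lies in $[1/4,3/4]$, and its Hölder seminorm is at most one. The remaining assertions hold by construction. ∎

### B.2 Divergence of the observed laws

Write $\chi^2(\mathbb Q,\mathbb Q')=\int(d\mathbb Q/d\mathbb Q'-1)^2\,d\mathbb Q'$.

**Lemma 4** (One-term divergence bound). For $\sigma>0$, the laws of Definition 5 satisfy
$$
\chi^2(P_{1,\rm obs},P_{0,\rm obs})\le\frac{h^{2\beta}\,b}8\cdot\frac{(b/\sigma)^{2j}}{j!}.
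$$
When $j=0$, the bound also holds at $\sigma=0$, with the last factor read as one.

*Proof of Lemma 4.*

1. **Observed densities.** For $\sigma>0$, put
$$
q(w)=\int_0^1\phi_\sigma(w-x)\,dx,\qquad u(w)=\int_0^bv(x)\phi_\sigma(w-x)\,dx.
$$
The two observed laws agree on $\{D=0\}$. In the cell $\{D=1,Y=y\}$, the density in $w$ is $q/4$ under $P_0$ and $q/4+(2y-1)\Delta u/2$ under $P_1$. Summing over $y$ gives
$$
\chi^2(P_{1,\rm obs},P_{0,\rm obs})=2\Delta^2\int\frac{u^2}q=\frac{h^{2\beta}}8\int\frac{u^2}q.
$$
At $\sigma=0$, the same identity holds with $q=1$ and $u=v$ on $[0,1]$. Then $\int_0^1v^2\le b$ proves the last assertion. Assume now that $\sigma>0$.

2. **Taylor's remainder.** Let $v_0=v$ and, for $j\ge1$, let
$$
v_j(s)=\int_s^b\frac{(x-s)^{j-1}}{(j-1)!}\,v(x)\,dx.
$$
Then $|v_j|\le b^j/j!$ on $[0,b]$. For every smooth $g$, we have $\int_0^bvg=\int_0^bv_jg^{(j)}$. This is trivial for $j=0$. For $j\ge1$, expand $g$ at zero to degree $j-1$ with integral remainder. Lemma 3 removes the polynomial part, and exchanging the two integrals in the remainder gives the identity. Taking $g(x)=\phi_\sigma(w-x)$ and using (6),
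$$
u(w)=\sigma^{-j}\int_0^bv_j(x)H_j\Big(\frac{w-x}\sigma\Big)\phi_\sigma(w-x)\,dx.
$$

3. **Cauchy–Schwarz.** Since $b\le1$, the measure $\phi_\sigma(w-x)\,dx$ on $[0,b]$ has mass at most $q(w)$. Hence
$$
\frac{u(w)^2}{q(w)}\le\frac{(b/\sigma)^{2j}}{(j!)^2}\int_0^bH_j\Big(\frac{w-x}\sigma\Big)^2\phi_\sigma(w-x)\,dx.
$$
Integrate over $w$. By (5), the resulting double integral equals $b\,j!$. ∎

## C Two coordinates for the rate equation

For $0<h\le1$, define
$$
t(h)=\max\big\{1,\min\{(\sigma/h)^{2/3},h^{-1/2}\}\big\},\qquad \lambda(h)=\max\{1,\sigma^2h^{-1/2}\}.
$$
Each of the inequalities $(\sigma/h)^{2/3}\le h^{-1/2}$ and $\sigma^2h^{-1/2}\le1$ is equivalent to $\sigma^4\le h$. The values are therefore as follows.

| Range | $t(h)$ | $\lambda(h)$ |
|---|---|---|
| $\sigma\le h$ | $1$ | $1$ |
| $\sigma^4\le h<\sigma$ | $(\sigma/h)^{2/3}$ | $1$ |
| $h<\sigma^4$ | $h^{-1/2}$ | $\sigma^2h^{-1/2}$ |

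**Lemma 5** (The root). The function $\gamma(h)=\log(nh^\nu)-\Psi(h,\sigma)$ is strictly increasing on $(0,1]$ and has a unique zero $h_\star$. If $\sigma\le h_0$, then $h_\star=h_0$; otherwise $h_0<h_\star<\sigma$. The numbers $t=t(h_\star)\ge1$ and $\lambda=\lambda(h_\star)\ge1$ satisfy
$$
e\,nh_\star^\nu=(e\lambda)^t,\tag{10}
$$
$$
t^2h_\star\le1,\quad\text{with equality if }\lambda>1,\tag{11}
$$
$$
(\sigma/h_\star)^2\le t^3\lambda,\quad\text{with equality if }\sigma>h_0.\tag{12}
$$

*Proof of Lemma 5.* The table shows that $1+\Psi(h,\sigma)=t(h)\{1+\log\lambda(h)\}$. Both coordinates are continuous, nonincreasing and at least one. Hence $\gamma$ is continuous and strictly increasing.

If $\sigma\le h_0$, then $\gamma(h_0)=0$. If $\sigma>h_0$, then $t(h_0)>1$, so $\gamma(h_0)<0<\log(n\sigma^\nu)=\gamma(\sigma)$. This locates the zero. Exponentiating (1) gives (10), and (11) and (12) are read from the table. ∎

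## D Proofs of the main results

*Proof of Theorem 1.* Each $I_L$ is a closed interval with measurable endpoints and length at most $2\rho_L$. It is nonempty because $|\hat\theta_L|\le1/2$. The case $L=0$ follows from $|\theta(P)|\le1/2$. Let $L\ge1$.

1. **Means and bias.** The error $s_d\varepsilon$ is standard normal and independent of $(X,Y^0,Y^1)$. Conditioning on these variables and using Lemma 1, the means of $\hat A_d$ and $\hat B_d$ are
$$
A_d=\int_0^1K_L(x)\mu_d(s_dx)f(s_dx)\,dx,\qquad B_d=\int_0^1K_L(x)f(s_dx)\,dx.
$$
The second identity of Lemma 1, with $f\le3/4$ and $Y^2\le1$, bounds both variances by $V_L(\sigma)/n$. Since $K_L$ is a probability density, $B_d\ge1/4$ and $\eta_d=A_d/B_d$ lies in $[1/4,3/4]$. Assumptions 2 and 3 give
$$
|\eta_d-\mu_d(0)|\le4\cdot\tfrac34\cdot2M_{L,\beta}=6M_{L,\beta}.
$$

2. **The ratio.** Let $\bar B_d=\max\{\hat B_d,1/8\}$. Then $|\bar B_d-B_d|\le|\hat B_d-B_d|$. Projection does not increase the distance to $\eta_d$, so
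$$
|\hat\mu_{d,L}-\eta_d|\le\frac{|(\hat A_d-A_d)-\eta_d(\bar B_d-B_d)|}{\bar B_d}\le8|\hat A_d-A_d|+6|\hat B_d-B_d|.
$$
Let $Z$ be the sum of the right side over $d\in\{0,1\}$. The triangle and Minkowski inequalities give
$$
|\hat\theta_L-\theta(P)|\le12M_{L,\beta}+Z,\qquad (\mathbb E Z^2)^{1/2}\le28\sqrt{V_L(\sigma)/n}.
$$
The risk bound follows. Markov's inequality for $Z^2$ shows that the error exceeds $\rho_L$ with probability at most $1/40$. Since $\theta(P)\in[-1,1]$, this proves coverage. ∎

*Proof of Theorem 2.* Lemma 5 gives the root and the direct branch; let $t$ and $\lambda$ be as there. Theorem 1 and Definition 2 give honesty and all the inner inequalities in (2). It remains to prove the outer inequalities and the other formulas.

1. **Upper bound.** Take $L=\lceil h_\star^{-1/2}/500\rceil$ and $h=L^{-2}$. Since $h_\star\ge h_0$, we have $1\le L\le L_{\max}$. Also
$$
h\le500^2h_\star,\qquad m_L=3(L-1)\le h_\star^{-1/2}.
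$$
If $L\ge2$, then $L\le2(L-1)\le h_\star^{-1/2}/250$, so $h\ge250^2h_\star\ge6e^9h_\star$. By (12), this gives $(e^9\sigma/h)^2\le(t/3)^3\lambda$. If $L=1$, then $h=1\ge h_\star$ and the sum in (8) has only the term $j=0$. In both cases,
$$
V_L(\sigma)\le\frac{2500}{h_\star}\sum_{j=0}^{m_L}\lambda^j\Big(\frac{(t/3)^j}{j!}\Big)^3.
$$
By (11), either $\lambda=1$ or $t=h_\star^{-1/2}\ge m_L$. Thus $\lambda^j\le\lambda^t$ in every term. A sum of cubes of nonnegative numbers is at most the cube of their sum, so (10) gives
$$
V_L(\sigma)\le\frac{2500}{h_\star}\lambda^te^t=2500e\,n\,r^2.
$$
Together with the bias bound in (8),
$$
E_\beta(n,\sigma)\le\rho_L\le\big(12\cdot128\cdot500^2+28\sqrt{10^5e}\big)\,r\le\tfrac12\,10^9\,r.
$$

2. **Choice of alternatives.** We choose $j$ and $b$ in Definition 5 so that, with $h=b/(j+1)^2$,
$$
h\ge h_\star/54,\qquad 8n\,\chi^2(P_{1,\rm obs},P_{0,\rm obs})\le1.\tag{13}
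$$
If $\sigma\le h_0$, take $j=0$ and $b=h_0$. Lemma 4 and $nh_0^\nu=1$ give (13).

   If $\sigma>h_0$, take $j=\lceil t\rceil$ and $b=t^2h_\star/6$. Then $b\le1$ by (11). Since $t\le j+1\le3t$, we have $h_\star/54\le h\le h_\star$. Equality in (12) gives $(b/\sigma)^2=t/(36\lambda)\le j/(36\lambda)$. Lemma 4, the inequality $j^j/j!\le e^j$, and (10) now yield
$$
8n\chi^2\le nh_\star^\nu\,t^2\Big(\frac e{36\lambda}\Big)^j\le(e\lambda)^j\,j^2\Big(\frac e{36\lambda}\Big)^j=j^2\Big(\frac e6\Big)^{2j}\le\frac{j^2}{4^j}\le1.
$$

3. **Lower bounds.** Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data, seed included, under $P_0$ and $P_1$. Their likelihood ratio is a product of $n$ independent factors. By (13),
$$
\chi^2(\mathbb P_1,\mathbb P_0)\le\Big(1+\frac1{8n}\Big)^n-1\le e^{1/8}-1\le\frac17.
$$
By Cauchy–Schwarz, their total variation distance is at most $\frac12\sqrt{1/7}<\frac15$. Every estimator $T$ therefore satisfies
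$$
\mathbb E_0|T|+\mathbb E_1|T-\Delta|\ge\Delta\int\min\{d\mathbb P_0,d\mathbb P_1\}\ge\tfrac45\Delta,
$$
so $R_\beta(n,\sigma)\ge2\Delta/5$.

   An honest interval satisfies $\mathbb P_0\{0\in I\}\ge0.9$ and $\mathbb P_0\{\Delta\in I\}\ge0.9-0.2$. It contains both points with $\mathbb P_0$-probability at least $0.6$, so $\mathcal L_\beta(n,\sigma)\ge3\Delta/5$. Finally, $2\Delta/5=h^\beta/10\ge r/540$ by (13). This completes (2).

4. **Branch formulas.** Let $\sigma>h_0$. Since $\gamma$ is strictly increasing and
$$
\gamma(\sigma^4)=\log(n\sigma^{4\nu})-(\sigma^{-2}-1),
$$
the stated test decides whether $h_\star\ge\sigma^4$.

   If $\sigma^4\le h_\star<\sigma$, put $z=t\in(1,\sigma^{-2}]$. Then $h_\star=\sigma z^{-3/2}$, and (1) becomes (3). The left side of (3) is strictly increasing, which gives uniqueness. It lies between $z$ and $11z/2$ because $\nu\le3$, which gives the comparison.

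   If $h_\star<\sigma^4$, put $\tau=t>\sigma^{-2}$. Then $h_\star=\tau^{-2}$ and $\lambda=\sigma^2\tau$, and (1) becomes (4). The left side of (4) is strictly increasing for $\tau\ge\sigma^{-2}$, which gives uniqueness. Write $\Lambda=\log(en)$. Since $0\le2\nu\log\tau\le6\tau$, equation (4) gives
$$
\tau\log(e\lambda)\le\Lambda\le7\tau\log(e\lambda).
$$
Multiply by $\sigma^2$ and use $1\le\log(e\lambda)\le\lambda$ to get $\lambda\le\sigma^2\Lambda\le7\lambda^2$. Hence
$$
(e\lambda)^{1/2}\le e+\sigma^2\Lambda\le(e\lambda)^3.
$$
It follows that $\tau\asymp\Lambda/\log(e\lambda)\asymp\Lambda/\log(e+\sigma^2\Lambda)$. The formula for $r=\tau^{-2\beta}$ follows.

5. **Interfaces and sequences.** Substituting $\sigma^{-2}$ into either (3) or (4) gives exactly $\gamma(\sigma^4)=0$. Substituting $z=1$ into (3) gives exactly $\sigma=h_0$. This proves the interface statements.

   Let $\sigma=n^{-a}$. Then $\sigma\le h_0$ exactly when $a\ge1/\nu$. For $0<a<1/\nu$, the intermediate test reads
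$$
(1-4a\nu)\log n\le n^{2a}-1.
$$
It holds for all large $n$, and for every $n\ge2$ if $4a\nu\ge1$. Whenever it holds, Step 4 gives
$$
h_\star\asymp n^{-a}[1+(1-a\nu)\log n]^{-3/2}.
$$
This proves the shrinking-noise statements. For $\beta=1$ and $a=1/6$, note that $4a\nu=2$ and $1-a\nu=1/2$.

   For fixed $\sigma>0$, both compact-branch conditions hold for all large $n$, and $\log(e+\sigma^2\Lambda)/\log\Lambda\to1$. Step 4 then gives the fixed-noise rate. ∎

## References

[S] The source paper: a manuscript on minimax estimation and honest inference for a latent-cutoff treatment effect under Gaussian measurement error. The copy consulted shows no title or authors, and its numbering is used here.

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Bun, M. and Thaler, J. (2013). Dual lower bounds for approximate degree and Markov–Bernstein inequalities. arXiv:1302.6191.

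[DLMF] *NIST Digital Library of Mathematical Functions*, Chapter 18.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Annals of Statistics* 21, 1900–1925.

Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25, 2547–2554.

Meister, A. (2007). Deconvolving compactly supported densities. *Mathematical Methods of Statistics* 16, 63–76.

Mynbaev, K. and Martins-Filho, C. (2010). Bias reduction in kernel density estimation via Lipschitz condition. *Journal of Nonparametric Statistics* 22, 219–235.

Pawłucki, W. and Pleśniak, W. (1986). Markov's inequality and $C^\infty$ functions on sets with polynomial cusps. *Mathematische Annalen* 275, 467–480.

Pei, Z. and Shen, Y. (2017). The devil is in the tails: regression discontinuity design with measurement error in the assignment variable. *Advances in Econometrics* 38, 455–502.

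Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. *Journal of the American Statistical Association* 72, 420–423.

Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Tuan, D. N. and Hiep, D. Q. (2026). Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 1981–2007.
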